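\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bH}{\overline{H}}
\newcommand{\brho}{\overline{\rho}}
\newcommand{\BP}{\noindent\textbf{Proof. }}
\newcommand{\EP}{\hspace*{\fill}$\blacksquare$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{A short proof of the tracking condition for linear delayed spacing policies in vehicle platooning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wijnbergen, de Haan and Lefeber used relative degrees to characterize the linear delayed spacing policies that a third-order vehicle with a positive actuation delay can track exactly, by linear predictor feedback and feedforward of its predecessor's input. This paper gives a short proof of their theorem for all policies that involve a predicted state. The condition is written as one inequality between the degrees of two polynomials, and both directions follow from one identity, with no case distinction on the relative degrees. The proof also yields all tracking controllers in this class and identifies those that stabilize the spacing error. Policies without a predicted state, which had been stated to be impossible to track, are classified as well. They can be tracked precisely if the policy is constant spacing, up to a nonzero scaling of the follower's position, and the predecessor's delay is at least that of the follower.
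\end{abstract}

\end{frontmatter}

\section{Introduction}

In a vehicle platoon, each vehicle regulates the distance to its predecessor to a value prescribed by a \emph{spacing policy}. If a follower can do so exactly, whatever input its predecessor applies, then the controllers can be designed one pair of vehicles at a time. The propagation of disturbances along the platoon is then determined by the policy alone. For vehicles without delays, this approach was developed in \cite{WB20}, see also \cite{LPN20}.

An actuation delay obstructs exact tracking. For the constant headway policy, the predictor feedback of \cite{HRSL24} compensates the delay of the follower, but the acceleration of the predecessor still enters the error dynamics. Wijnbergen, de Haan and Lefeber \cite{WHL25} therefore let the policy itself depend on the predicted state of the follower. Their main result \cite[Theorem~5]{WHL25} characterizes the policies that can be tracked in terms of two relative degrees. Its companion \cite[Theorem~6]{WHL25} states that the spacing error can then be stabilized too.

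The proof in \cite{WHL25}, which is the only one known to us, differentiates the spacing error up to three times. At each order it examines the resulting equation for the input and excludes the cases in which inadmissible signals appear. A separate controller is then constructed for each relative degree. The exclusion step is delicate, because it presupposes that those signals cannot be expressed through admissible ones along closed-loop trajectories.

This paper makes three contributions. First, we give a simpler proof of the characterization, for a positive delay of the follower and any linear policy that involves the predicted state. We apply a single test input and take Laplace transforms. Tracking then amounts to two polynomial equations,
\[
K\bH=P_i-G,\qquad KL=-F,
\]
where $L$ and $\bH$ describe the policy, $P_i$ is a cubic describing the vehicle, and the feedback gains $F$ and $G$ have degree at most two. These equations can be solved for $K$, $F$ and $G$ if and only if $\deg L<\deg\bH$, which is the condition of \cite{WHL25}.

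Secondly, $K$ turns out to be the characteristic polynomial of the spacing error. One formula therefore gives all tracking controllers of the form considered in \cite{WHL25}, and the stabilization theorem follows by taking $K$ Hurwitz.

Thirdly, the same computation settles the policies without a predicted state. The discussion following \cite[Theorem~5]{WHL25} asserts that none of them can be tracked. We show that there is exactly one family of exceptions. It occurs when the delay of the predecessor is at least that of the follower, and it contains the constant spacing policy.

The tools we use are classical. Exact model matching through polynomial equations is treated in \cite{W74}, and polynomial compensator design for delay systems in \cite{CL87}. Model matching and disturbance decoupling for delay systems are related to the behavior of transfer functions at infinity in \cite{MR93,RM99}. The model, the tracking condition and the input-output linearizing controllers are due to \cite{WHL25}, but none of its results is used in our proofs.

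Section~\ref{sec_problem} states the problem. Section~\ref{sec_design} proves the characterization and describes the controllers. Section~\ref{sec_policies} treats examples and the policies without prediction, and Section~\ref{sec_conclusion} concludes.

\section{Motivation and problem formulation}\label{sec_problem}

As in \cite{WHL25}, a follower $i$ and its predecessor $i-1$ are modeled by
\begin{equation}\label{eq_model}
\dot q_j(t)=v_j(t),\qquad \dot v_j(t)=a_j(t),\qquad
\tau_j\dot a_j(t)=-a_j(t)+u_j(t-\phi_j),\qquad j\in\{i-1,i\},
\end{equation}
with engine constants $\tau_j>0$ and actuation delays $\phi_j\geq0$. We abbreviate $\phi=\phi_i$ and assume $\phi>0$, except in Remark~\ref{rem_nodelay}. In terms of $x_j=[\,q_j\ v_j\ a_j\,]^\top$, the model reads $\dot x_j(t)=A_jx_j(t)+B_ju_j(t-\phi_j)$, where
\[
A_j=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-\tau_j^{-1}\end{bmatrix},\qquad
B_j=\begin{bmatrix}0\\0\\\tau_j^{-1}\end{bmatrix}.
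\]

The state $x_i(t+\phi)$ is determined by $x_i(t)$ and past inputs, so the follower can compute it at time $t$. This motivates the \emph{delayed spacing policies}
\begin{equation}\label{eq_policy}
\Delta_i^{\mathrm{ref}}(t)=Hx_i(t)+\bH x_i(t+\phi),\qquad H,\bH\in\R^{1\times3},
\end{equation}
with spacing error $e_i=q_{i-1}-q_i-\Delta_i^{\mathrm{ref}}$, and the controllers
\begin{equation}\label{eq_controller}
u_i(t)=Ex_{i-1}(t)+Fx_i(t)+Gx_i(t+\phi)+c\,u_{i-1}(t-\lambda),
\end{equation}
where $E,F,G\in\R^{1\times3}$, $c\in\R$ and $\lambda\geq0$. For $t\geq0$ the closed loop is
\begin{equation}\label{eq_closed}
\begin{aligned}
\dot x_{i-1}(t)&=A_{i-1}x_{i-1}(t)+B_{i-1}u_{i-1}(t-\phi_{i-1}),\\
\dot x_i(t)&=(A_i+B_iG)x_i(t)+B_i\big(Ex_{i-1}(t-\phi)+Fx_i(t-\phi)+c\,u_{i-1}(t-\lambda-\phi)\big).
\end{aligned}
\end{equation}
It has a unique solution for each continuous input $u_{i-1}$ and each continuous initial trajectory $(x_{i-1},x_i)$ on $[-\phi,0]$. We say that the platoon \emph{starts at rest} if the initial trajectory is zero and, in accordance with \eqref{eq_model}, $u_{i-1}(t-\phi_{i-1})=0$ for $t\in[-\phi,0]$.

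\begin{problem}\label{prb}
For a given policy \eqref{eq_policy}, find a controller \eqref{eq_controller} such that, for every continuous $u_{i-1}$,
\begin{enumerate}[i)]
\item $e_i(t)=0$ for all $t\geq0$ if the platoon starts at rest;
\item $e_i(t)\to0$ as $t\to\infty$ for every initial trajectory.
\end{enumerate}
\end{problem}

\begin{remark}
This is Problem~1 of \cite{WHL25}, with the consistency between the past input and the zero initial trajectory made explicit. Without it, the feedforward term could move the follower in response to an input that never moved the predecessor. All proofs below remain valid if starting at rest is taken to include $u_{i-1}(t)=0$ for all $t\leq0$.
\end{remark}

\section{Control design}\label{sec_design}

We first determine when part i) of Problem~\ref{prb} is solvable, and then turn to part ii).

\begin{mydef}
The \emph{relative degrees} $\rho$ and $\brho$ are the least positive integers with $HA_i^{\rho-1}B_i\neq0$ and $\bH A_i^{\brho-1}B_i\neq0$, respectively. The relative degree of a zero row is $\infty$.
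\end{mydef}

\begin{theorem}[{cf.\ \cite[Theorem~5]{WHL25}}]\label{thm_main}
Consider the vehicles \eqref{eq_model} with $\phi_i>0$ and a policy \eqref{eq_policy} with $\bH\neq0$. Part i) of Problem~\ref{prb} is solvable if and only if
\begin{equation}\label{eq_condition}
\big(\,\brho\leq2\ \text{ and }\ \brho<\rho\,\big)\qquad\text{or}\qquad
\big(\,\brho=3\ \text{ and }\ Hx_i=-q_i\,\big).
\end{equation}
\end{theorem}

Condition \eqref{eq_condition} is the condition of \cite{WHL25} in the form in which it is spelled out at the end of the proof there. The case $\bH=0$ is the subject of Theorem~\ref{thm_nopred}.

For the proof, we identify a row $R=[\,r_0\ r_1\ r_2\,]$ with the polynomial $R(s)=r_0+r_1s+r_2s^2$. Rows are thus the polynomials of degree at most two, and $Rx_j=R(D)q_j$ with $D=d/dt$. Put
\[
P_j(s)=\tau_js^3+s^2,\qquad L(s)=1+H(s),\qquad y(t)=q_i(t+\phi).
\]
For $t\geq0$, the model and the spacing error become
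\begin{equation}\label{eq_scalar}
P_{i-1}(D)q_{i-1}=u_{i-1}(\,\cdot-\phi_{i-1}),\qquad P_i(D)y=u_i,\qquad
e_i=q_{i-1}-L(D)q_i-\bH(D)y.
\end{equation}
Since $(sI-A_i)[\,1\ s\ s^2\,]^\top=P_i(s)B_i$, every row $R$ satisfies
\begin{equation}\label{eq_markov}
\frac{R(s)}{P_i(s)}=R(sI-A_i)^{-1}B_i=\sum_{k\geq1}RA_i^{k-1}B_i\,s^{-k}
\end{equation}
for large $|s|$. Hence $\rho=3-\deg H$ and $\brho=3-\deg\bH$, with $\deg0=-\infty$. The first alternative in \eqref{eq_condition} therefore says that $\bH$ is nonconstant and $\deg L<\deg\bH$. The second says that $\bH$ is a nonzero constant and $L=0$. So \eqref{eq_condition} is the single inequality
\begin{equation}\label{eq_degree}
\deg L<\deg\bH.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm_main}.}
$(\Rightarrow)$ Let \eqref{eq_controller} solve part i), and start at rest with $u_{i-1}(t)=\max\{t,0\}$. By \eqref{eq_closed} we have $x_i=0$ on $[0,\phi]$, and by Gr\"onwall's inequality the solution grows at most exponentially. We may thus take Laplace transforms for large real $s$, with zero initial values and with $\hat q_i=\ee^{-\phi s}\hat y$. Put $\mu=\phi_{i-1}-\lambda$. By \eqref{eq_scalar}, the controller and the equation $e_i=0$ transform into
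\[
(P_i-G-F\ee^{-\phi s})\,\hat y=(E+cP_{i-1}\ee^{\mu s})\,\hat q_{i-1},\qquad
\hat q_{i-1}=(\bH+L\ee^{-\phi s})\,\hat y .
\]
Here $\hat q_{i-1}=\ee^{-\phi_{i-1}s}/(s^2P_{i-1})\neq0$, so $\hat y\neq0$. Substituting the second equation into the first and cancelling $\hat y$ gives
\begin{equation}\label{eq_identity}
(P_i-G-E\bH)-(F+EL)\,\ee^{-\phi s}=cP_{i-1}\big(\bH\ee^{\mu s}+L\ee^{(\mu-\phi)s}\big).
\end{equation}
We may compare the coefficients of equal exponentials, since distinct real exponentials are linearly independent over the polynomials (divide a nontrivial relation by its largest exponential and let $s\to\infty$).

If $c\neq0$, then $\ee^{\mu s}$ has a nonzero coefficient on the right, so $\mu\in\{0,-\phi\}$. For $\mu=-\phi$, the coefficient of $\ee^{-2\phi s}$ gives $L=0$, and that of $\ee^{-\phi s}$ then gives $-F=cP_{i-1}\bH$, contradicting $\deg F\leq2$. Hence $c=0$ or $\mu=0$. In either case \eqref{eq_identity} says that
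\begin{equation}\label{eq_match}
K\bH=P_i-G,\qquad KL=-F,\qquad\text{where } K=E+cP_{i-1}.
\end{equation}
Thus $\deg(KL)\leq2<3=\deg(K\bH)$, which proves \eqref{eq_degree}.

$(\Leftarrow)$ Take any real polynomial $K$ such that $K\bH$ has leading term $\tau_is^3$, so that $\deg K=\brho\leq3$. Define $G$ and $F$ by \eqref{eq_match}, let $c$ and $E$ be the quotient and remainder of $K$ on division by $P_{i-1}$, and set $\lambda=\phi_{i-1}$. By the choice of $K$ and by \eqref{eq_degree}, the polynomials $E,F,G$ have degree at most two, so they define a controller \eqref{eq_controller}. By \eqref{eq_scalar}, it satisfies
\begin{equation}\label{eq_input}
u_i=K(D)q_{i-1}-(KL)(D)q_i+(P_i-K\bH)(D)y=P_i(D)y+K(D)e_i .
\end{equation}
As $u_i=P_i(D)y$, every closed-loop solution obeys
\begin{equation}\label{eq_error}
K(D)e_i=0\qquad\text{for } t\geq0.
\end{equation}
For $k<\brho$, the polynomials $s^k$, $s^kL$ and $s^k\bH$ have degree at most two, so $e_i^{(k)}(0)$ is a linear function of $x_{i-1}(0)$, $x_i(0)$ and $x_i(\phi)$. If the platoon starts at rest, these three vectors vanish, the last one by \eqref{eq_closed}. Then \eqref{eq_error} gives $e_i(t)=0$ for all $t\geq0$.
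\EP

The proof explains why $\brho=3$ looks special in \eqref{eq_condition}. The current state of the follower enters the error through $L=1+H$ rather than through $H$, and this affects the comparison of degrees only when $\bH$ is constant. The proof also provides the stabilizing controllers.

\begin{theorem}[{cf.\ \cite[Theorem~6]{WHL25}}]\label{thm_stab}
Let $\phi_i>0$ and let \eqref{eq_condition} hold. The controllers \eqref{eq_controller} that solve part i) of Problem~\ref{prb} are exactly
\begin{equation}\label{eq_all}
u_i(t)=(K-cP_{i-1})\,x_{i-1}(t)-(KL)\,x_i(t)+(P_i-K\bH)\,x_i(t+\phi)+c\,u_{i-1}(t-\phi_{i-1}),
\end{equation}
where the polynomials are read as rows,
\[
K(s)=\big(\bH A_i^{\brho-1}B_i\big)^{-1}\big(s^{\brho}+k_{\brho-1}s^{\brho-1}+\dots+k_0\big)
\]
with arbitrary real gains $k_j$, and $c\tau_{i-1}$ is the coefficient of $s^3$ in $K$. Such a controller solves part ii) if and only if $K$ is Hurwitz. In particular, both parts can be solved simultaneously.
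\end{theorem}

\BP
By \eqref{eq_markov}, these $K$ are the polynomials for which $K\bH$ has leading term $\tau_is^3$. The first claim is therefore what the two halves of the previous proof show. If $K$ is Hurwitz, part ii) follows from \eqref{eq_error}. Conversely, let $K(s_0)=0$ with $\operatorname{Re}s_0\geq0$. For all real $t$, take $q_{i-1}(t)=\operatorname{Re}\ee^{s_0t}$ and $q_i(t)=0$, and define $u_{i-1}$ by \eqref{eq_model}. Then \eqref{eq_all} gives $u_i=K(D)q_{i-1}=0$, so this is a closed-loop solution. Its error $e_i=q_{i-1}$ does not tend to zero.
\EP

\begin{remark}\label{rem_gains}
By the Routh--Hurwitz criterion, $K$ is Hurwitz if and only if all $k_j$ are positive and, when $\brho=3$, also $k_1k_2>k_0$. The gains $k_0,k_1,k_2$ are called $k_p,k_d,k_{dd}$ in \cite{WHL25}. The inequality $k_pk_d>k_{dd}$ printed in Theorem~6 there should thus read $k_dk_{dd}>k_p$. Indeed, $s^3+s^2+2s+2=(s+1)(s^2+2)$ satisfies the printed conditions. The controller formulas in that theorem also contain misprints, including the overall sign. The controllers \eqref{eq_all} are the ones that produce the error dynamics \eqref{eq_error} intended there.
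\end{remark}

\begin{remark}\label{rem_nodelay}
If $\phi_i=0$, then $y=q_i$, and replacing $(L,\bH)$ by $(0,L+\bH)$ leaves $e_i$ unchanged. If $L+\bH\neq0$, the construction above with a Hurwitz $K$ solves both parts of Problem~\ref{prb}. If $L+\bH=0$, then $e_i=q_{i-1}$ and neither part is solvable.
\end{remark}

\section{Analysis of spacing policies}\label{sec_policies}

We now recover the controllers for the three policies studied in \cite{WHL25}, and then complete the classification by treating $\bH=0$.

\subsection{Delayed constant, constant headway and extended spacing policies}

For $h_v,h_a>0$, the three policies and their polynomials are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llccc}
\hline
Policy & $\Delta_i^{\mathrm{ref}}(t)$ & $L$ & $\bH$ & $\brho$\\
\hline
Delayed constant & $q_i(t+\phi)-q_i(t)$ & $0$ & $1$ & $3$\\
Delayed constant headway & $h_vv_i(t+\phi)$ & $1$ & $h_vs$ & $2$\\
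Delayed extended & $h_vv_i(t)+h_aa_i(t+\phi)$ & $1+h_vs$ & $h_as^2$ & $1$\\
\hline
\end{tabular}
\end{center}

\begin{corollary}
Let $\phi_i>0$. For these policies, the controllers \eqref{eq_controller} that solve Problem~\ref{prb} are, respectively,
\begin{align*}
u_i(t)&=a_i(t+\phi)+\frac{\tau_i}{\tau_{i-1}}\big(u_{i-1}(t-\phi_{i-1})-a_{i-1}(t)\big)
+\tau_i\big(k_0e_i(t)+k_1\dot e_i(t)+k_2\ddot e_i(t)\big),\\
u_i(t)&=a_i(t+\phi)+\frac{\tau_i}{h_v}\big(a_{i-1}(t)-a_i(t)+k_0e_i(t)+k_1\dot e_i(t)\big),\\
u_i(t)&=a_i(t+\phi)+\frac{\tau_i}{h_a}\big(v_{i-1}(t)-v_i(t)-h_va_i(t)+k_0e_i(t)\big),
\end{align*}
where all gains are positive and, in the first case, $k_1k_2>k_0$.
\end{corollary}

\BP
Each policy satisfies \eqref{eq_degree}, so Theorem~\ref{thm_stab} and Remark~\ref{rem_gains} apply. The formulas are the right-hand side of \eqref{eq_input}, in which the third derivative of $y$ cancels.
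\EP

\subsection{Spacing policies without predicted states}

Contrary to the discussion following \cite[Theorem~5]{WHL25}, tracking is sometimes possible with $\bH=0$. For two identical vehicles, the controller $u_i(t)=u_{i-1}(t)$ has the form \eqref{eq_controller} and tracks the constant spacing policy $\Delta_i^{\mathrm{ref}}=0$. Copying the input of the predecessor is a familiar idea, see for instance \cite[Section~II-C]{MCRS26}, and \cite{SOWJ15} for the use of that input in heterogeneous platoons. The identity \eqref{eq_identity} shows exactly how far this example extends.

\begin{theorem}\label{thm_nopred}
Consider the vehicles \eqref{eq_model} with $\phi_i>0$ and a policy \eqref{eq_policy} with $\bH=0$. Part i) of Problem~\ref{prb} is solvable if and only if $\phi_{i-1}\geq\phi_i$ and $L$ is a nonzero constant $\ell$, that is, $e_i=q_{i-1}-\ell q_i$. In that case both parts can be solved simultaneously.
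\end{theorem}

\BP
See the Appendix.
\EP

In particular, if $\phi_i>0$, no controller \eqref{eq_controller} tracks the ordinary constant headway policy $\Delta_i^{\mathrm{ref}}(t)=h_vv_i(t)$ with $h_v>0$, however large the delay of the predecessor is. For this policy, the motivation given in \cite{WHL25} for using predicted states is confirmed.

\section{Conclusion and recommendations}\label{sec_conclusion}

For the model \eqref{eq_model} with $\phi_i>0$ and controllers of the form \eqref{eq_controller}, exact tracking of a linear delayed spacing policy is governed by the identity \eqref{eq_identity}. If the policy involves the predicted state, comparing coefficients gives the condition of \cite{WHL25} in the form $\deg L<\deg\bH$, together with all tracking controllers. Otherwise, it leaves only the family of Theorem~\ref{thm_nopred}. In both cases, a policy that can be tracked can be tracked with an asymptotically stable spacing error.

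Problem~\ref{prb} concerns the spacing error only. Stability of the remaining dynamics and string stability place further conditions on the policy, which are studied in \cite{WHL25} and were not revisited here. A natural next step is to include communication delays in the measurements of the predecessor. These add exponentials to \eqref{eq_identity}, whose coefficients can be compared in the same way.

\section*{Appendix}

The stabilization claim of Theorem~\ref{thm_nopred} uses the following standard result, see \cite[Chapter~7]{HVL93}. It is not needed elsewhere in the paper.

\begin{proposition}\label{prop_dde}
Let $M_0,M_1\in\R^{n\times n}$ and $\phi>0$. If $\det(sI-M_0-M_1\ee^{-\phi s})$ has no zero with $\operatorname{Re}s\geq0$, then every solution of $\dot z(t)=M_0z(t)+M_1z(t-\phi)$ with a continuous initial trajectory tends to zero.
\end{proposition}

\noindent\textbf{Proof of Theorem~\ref{thm_nopred}.}
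$(\Rightarrow)$ The derivation of \eqref{eq_identity} did not use $\bH\neq0$. For $\bH=0$ the identity reads
\[
(P_i-G)-(F+EL)\,\ee^{-\phi s}=cP_{i-1}L\,\ee^{(\mu-\phi)s}.
\]
The cubic $P_i-G$ is nonzero, so $\mu=\phi$ and $P_i-G=cP_{i-1}L$. The first equation gives $\phi_{i-1}-\phi_i=\lambda\geq0$, and the second gives $\deg L=0$.

$(\Leftarrow)$ Fix $0<\varepsilon<1/(2\phi)$ and let $R(s)=(\tau_{i-1}s+1)(2\varepsilon s+\varepsilon^2)$. In \eqref{eq_controller}, choose
\[
\lambda=\phi_{i-1}-\phi_i,\qquad c=\frac{\tau_i}{\ell\tau_{i-1}},\qquad E=cR,\qquad F=-c\ell R,\qquad
G=\Big(1-\frac{\tau_i}{\tau_{i-1}}\Big)s^2 .
\]
Then $A_i+B_iG=A_{i-1}$ and $c\ell B_i=B_{i-1}$. By \eqref{eq_closed}, the vector $z=x_{i-1}-\ell x_i$, whose first entry is $e_i$, satisfies
\[
\dot z(t)=A_{i-1}z(t)-B_{i-1}R\,z(t-\phi),\qquad t\geq0.
\]
This equation does not involve $u_{i-1}$, so a zero initial trajectory gives $z=0$. This proves part i).

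By the first equality in \eqref{eq_markov}, applied to vehicle $i-1$, the characteristic function of this equation is
\[
\tau_{i-1}^{-1}\big(P_{i-1}(s)+R(s)\ee^{-\phi s}\big)
=\big(s+\tau_{i-1}^{-1}\big)\big(s^2+(2\varepsilon s+\varepsilon^2)\ee^{-\phi s}\big).
\]
A zero with $\operatorname{Re}s\geq0$ would satisfy
\[
(s+\varepsilon)^2=\varepsilon(2s+\varepsilon)\big(1-\ee^{-\phi s}\big).
\]
In this half plane, $|2s+\varepsilon|\leq2|s+\varepsilon|$ and $|1-\ee^{-\phi s}|\leq\phi|s|\leq\phi|s+\varepsilon|$. Since $s+\varepsilon\neq0$, it would follow that $1\leq2\varepsilon\phi$, contrary to the choice of $\varepsilon$. Proposition~\ref{prop_dde} now gives part ii).
\EP

\end{document}
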